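\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title[Maximum likelihood over phylogenetic mixtures]{Maximum likelihood over unrestricted phylogenetic mixtures can need exponentially many sites}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Steel and Sz\'ekely bounded the number of samples that maximum likelihood estimation (MLE) needs to recover a discrete parameter. For trees with $n$ leaves their bound is exponential in $n$. We show that exponential growth does occur when MLE is taken over arbitrary mixtures of branch lengths in the Jukes--Cantor model, or in any symmetric model with $r\ge4$ states. This is so although MLE is consistent and linear invariants need only polynomially many sites. Let the data come from one set of branch lengths, bounded away from $0$ and $\infty$, and suppose that some tree beats the true tree in expected parsimony score by at least a fixed multiple of $n$. In Section~\ref{three} we determine the sequence length that MLE needs, up to a constant factor. It is $e^Hr^{-1-\lambda^*}$, where $H$ is the entropy of a site and $\lambda^*$ is the least expected parsimony score of a tree. In Section~\ref{four} we show that the parsimony hypothesis is typical, on every tree shape, for i.i.d.\ branch lengths with a sufficiently wide range. We also show that, with or without this hypothesis, MLE returns a nearly most parsimonious tree for all sequence lengths up to $e^{cn}$.
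\end{abstract}

\maketitle

\section{Review of parametric MLE and phylogenetic mixtures}

We use the language of Steel and Sz\'ekely \cite{inv2,inv3}. Let $A$ and $U$ be finite sets, and let each $a\in A$ have a set $\Theta(a)$ of nuisance parameters. A {\em parametric random function} assigns a distribution on $U$ to each pair $(a,\theta)$ with $\theta\in\Theta(a)$. From $k$ independent samples we wish to recover $a$. MLE returns an element $b\in A$ whose likelihood, maximized over $\Theta(b)$, is largest.

Write $d(p,q)=\sum_u|p(u)-q(u)|$ for the {\em variational distance}. Suppose that the generating distribution has distance at least $d>0$ from every distribution belonging to any $b\ne a$. By Theorem 3.3 of \cite{inv3}, MLE is then correct with probability at least $1-\epsilon$ from $O(|U|/(\epsilon d^4))$ samples. An abstract example in the same paper shows that the factor $|U|$ cannot be replaced by a sublinear one. In that example the wrong element of $A$ has a whole simplex of parameters, which it uses to fit the sample. The present paper shows that the same effect occurs in a familiar model of sequence evolution, and computes its size.

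Let $X$ be a set of $n$ taxa. By a {\em tree on $X$} we mean an unrooted binary tree with leaf set $X$; there are at most $(2n)^n$ of them. A {\em character}, or {\em site}, is a map $\chi:X\to\{1,\dots,r\}$. {\em Throughout, $r\ge4$ is fixed.} Let $S$ be a tree on $X$, with a number $t_e\in[0,1]$ for each edge $e$. Cut each edge $e$ independently with probability $t_e$, give each component an independent uniform state, and read off the states of the leaves. The resulting distribution $p_{S,t}$ is the {\em symmetric $r$-state model}; for $r=4$ it is the Jukes--Cantor model. Equivalently, a uniform state is passed outwards from any vertex, and on the edge $e$ it is replaced by a fresh uniform state with probability $t_e$. The branch length of $e$ is proportional to $-\log(1-t_e)$. Logarithms are natural unless a base is shown.

A {\em mixture on $S$} is a convex combination of distributions $p_{S,t}$, called its {\em classes}. Such mixtures model heterotachy, the variation of relative branch lengths from site to site \cite{kt,ssr,ghost}. Unless we say otherwise, MLE maximizes the likelihood over all trees and over all mixtures on each tree. It is thus the nonparametric estimator of Kiefer and Wolfowitz \cite{kw}. Lake's linear invariants \cite{lake} identify the tree from any mixture having a class with all $t_e\in(0,1)$; see \cite{sv,cs}. They also give $d>0$, so MLE is consistent. However, $|U|=r^n$, so the bound of \cite{inv3} is exponential in $n$.

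For a single class, exponential bounds are known to be far from the truth. Roch and Sly \cite{rs} proved that MLE over discretized branch lengths in a known interval needs only polynomially many sites, and $O(\log n)$ sites below the Kesten--Stigum threshold. At the other extreme is the `no common mechanism' model, in which each site has its own branch lengths as free parameters. There MLE coincides with maximum parsimony, by a theorem of Tuffley and Steel \cite{ts}, and so it can be inconsistent \cite{fels}. Treating such parameters as draws from an unknown distribution is the classical way to restore consistency \cite{kw}. We ask how many sites are needed before this takes effect.

In Section~\ref{two} we bound the maximized likelihood for any parametric random function whose parameters are mixing weights. In Section~\ref{three} we apply these bounds to data from a single class with all $t_e$ in a fixed interval $[f,g]\subset(0,1)$. We assume that some tree has an expected parsimony score lower than that of the true tree by at least $\gamma n$, for a fixed $\gamma>0$. Let $H$ be the entropy of one site, let $\lambda^*$ be the least expected parsimony score of a tree on $X$, and put
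$$K=e^H\,r^{-1-\lambda^*}.$$
Then $K\ge r^{\gamma n}$. The main result, Theorem~\ref{main}, says that MLE is wrong for each $k\le(1-\epsilon)K$ and right for each $k\ge CK$, with probability tending to one as $n\to\infty$. Here $C$ does not depend on $n$.

In Section~\ref{four} we keep the assumption $t_e\in[f,g]$ and examine the parsimony hypothesis. It holds with high probability on every tree shape when the $t_e$ are i.i.d.\ and their distribution allows both edges with $t_e\ge g/2$ and sufficiently short edges. An exponential lower bound needs much less: it is enough that parsimony favors a wrong tree by an inverse polynomial margin. Finally, under the hypotheses of Theorem~\ref{main}, MLE restricted to $m$ classes needs $\min\{m,K\}$ sites, up to a polynomial factor. Linear invariants need only polynomially many.

We know of no earlier proof that MLE needs exponentially many sites in a correctly specified phylogenetic model for which polynomially many suffice. The failure of nonparametric MLE to pool observations in high dimensions has been observed numerically for Gaussian mixtures \cite{zcst}. On the other hand, simulations suggest that surplus classes do little harm in profile mixture models \cite{bsr}. In those models the classes share their branch lengths, and our results do not apply to them.

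\section{Mixtures in the abstract setting}\label{two}

For each $b\in A$, let $Q_b$ be a set of at most $N$ distributions on $U$, where $N\ge2$. The distributions belonging to $b$ are those in the convex hull $\conv Q_b$. The samples $u_1,\dots,u_k$ are i.i.d.\ from some $p\in\conv Q_a$. Define
$$M_b(u)=\max_{q\in Q_b}q(u),\qquad Z_b(u)=\log\frac{M_b(u)}{p(u)},\qquad I_b=\EE_p[Z_b].$$
We assume that $p$ and all the $M_b$ are strictly positive. Write $\bar Z_b=\frac1k\sum_jZ_b(u_j)$ and
$$G_b=\max_{q\in\conv Q_b}\ \frac1k\sum_{j=1}^k\log\frac{q(u_j)}{p(u_j)}.$$
MLE returns a maximizer of $G_b$. Taking $q=p$ shows that $G_a\ge0$.

We use the following form of the Azuma--Hoeffding inequality \cite{mcd}. If, given the past, the $i$th increment of a martingale lies in an interval of length $c_i$, then its final value $Y$ satisfies
\begin{equation}\label{azuma}
\PP[Y-\EE Y\ge x]\le\exp\Bigl(-2x^2\Big/\sum_ic_i^2\Bigr)\qquad(x\ge0).
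\end{equation}
In particular, (\ref{azuma}) holds for a function of independent variables that changes by at most $c_i$ when the $i$th variable changes.

Part (ii) of the first lemma is the easy half of the duality for mixture likelihoods described by Lindsay \cite{lindsay}.

\begin{lemma}\label{basic}
For every $b\in A$ the following hold.
\begin{itemize}
\item[(i)] $\bar Z_b-\log k\le G_b\le\bar Z_b$. The lower bound needs only a mixture of at most $k$ elements of $Q_b$.
\item[(ii)] For $h:U\to(0,\infty)$, $\emptyset\ne J\subseteq\{1,\dots,k\}$ and $q\in\conv Q_b$,
$$\sum_{j\in J}\log\frac{q(u_j)}{h(u_j)}\le|J|\log\Bigl(\frac1{|J|}\max_{q'\in Q_b}\sum_{j\in J}\frac{q'(u_j)}{h(u_j)}\Bigr).$$
\item[(iii)] If the values of $Z_b$ lie in an interval of length $R$, then
$$\PP\bigl[|G_b-\EE G_b|\ge x\bigr]\le2\exp\Bigl(-\frac{2kx^2}{(R+1+\log k)^2}\Bigr).$$
\end{itemize}
\end{lemma}

\begin{proof}
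{\em Part (i).} Every $q\in\conv Q_b$ satisfies $q\le M_b$. For the lower bound, choose $q_j\in Q_b$ with $q_j(u_j)=M_b(u_j)$, and take $q=\frac1k\sum_jq_j$.

{\em Part (ii).} Use the concavity of the logarithm, and then the fact that a linear function on $\conv Q_b$ attains its maximum on $Q_b$.

{\em Part (iii).} Let $V_j$ be the maximum of $\sum_{i\ne j}\log(q(u_i)/p(u_i))$ over $\conv Q_b$. It does not depend on $u_j$. Clearly $kG_b\le V_j+Z_b(u_j)$. Now mix a maximizer for $V_j$, with weight $1-1/k$, and $q_j$, with weight $1/k$. Since $(1-1/k)^{k-1}\ge1/e$, this gives $kG_b\ge V_j+Z_b(u_j)-1-\log k$. So changing $u_j$ changes $G_b$ by at most $(R+1+\log k)/k$, and (\ref{azuma}) applies.
\end{proof}

When $k$ is large, part (iii) reduces the study of MLE to that of the numbers $\EE G_b$. All our upper bounds on these numbers come from the next result.

\begin{theorem}\label{upper}
Let $h:U\to(0,\infty)$ and $W,\mu>0$. Suppose that $M_b\le Wh$, and that $\EE_p[q/h]\le\mu$ for every $q\in Q_b$. Then, for every $s>0$,
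$$\EE G_b\le\EE_p\Bigl[\log\frac hp\Bigr]+\log\Bigl(\frac{e^s-1}{s}\,\mu+\frac{W\log N}{sk}\Bigr).$$
\end{theorem}

\begin{proof}
For $q\in Q_b$ put $Y_q=\sum_jq(u_j)/h(u_j)$. The terms of this sum are independent, lie in $[0,W]$, and have mean at most $\mu$. Since $e^{sx}\le1+(e^s-1)x$ on $[0,1]$, we have $\EE e^{sY_q/W}\le\exp(k(e^s-1)\mu/W)$. By Jensen's inequality,
$$\EE\max_{q\in Q_b}Y_q\le\frac Ws\log\sum_{q\in Q_b}\EE e^{sY_q/W}\le\frac{W\log N}s+\frac{e^s-1}s\,k\mu.$$
By Lemma~\ref{basic}(ii),
$$G_b\le\frac1k\sum_j\log\frac{h(u_j)}{p(u_j)}+\log\Bigl(\frac1k\max_{q\in Q_b}Y_q\Bigr).$$
Take expectations and apply Jensen's inequality to the last term.
\end{proof}

The following corollary is an analogue of Theorem 3.3 of \cite{inv3}. The role of $|U|$ is played by $W\log N$, where $W$ bounds the typical values of $M_b/p$. We write $x_+=\max\{x,0\}$.

\begin{corollary}\label{near}
Suppose that $d(p,q)\ge d>0$ for all $q\in\conv Q_b$. If $W>0$ satisfies
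$$\EE_p[(Z_b-\log W)_+]\le\frac{d^2}{64}\qquad\mbox{and}\qquad k\ge\frac{2^{13}W\log N}{d^4},$$
then $\EE G_b\le-d^2/64$.
\end{corollary}

\begin{proof}
By the minimax theorem there is a $\psi:U\to[-1,1]$ with $\EE_p\psi-\EE_q\psi\ge d$ for all $q\in\conv Q_b$. Put $\phi=\frac d8(\psi-\max_{q\in Q_b}\EE_q\psi)$. Then $|\phi|\le d/4\le1/2$ and $\EE_p\phi\ge d^2/8$, while $\EE_q\phi\le0$ for all $q\in Q_b$. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\EE_p\log(1+\phi)\ge d^2/16$.

Take $h=\max\{p,M_b/W\}/(1+\phi)$. Then $M_b\le2Wh$ and $\EE_p[q/h]\le\EE_q[1+\phi]\le1$. Also
$$\log(h/p)=(Z_b-\log W)_+-\log(1+\phi).$$
Apply Theorem~\ref{upper} with $s=d^2/64$. Since $(e^s-1)/s\le1+s$ for $s\le1$,
$$\EE G_b\le\frac{d^2}{64}-\frac{d^2}{16}+\frac{d^2}{64}+\frac{128\,W\log N}{d^2k}\le-\frac{d^2}{64}.$$
\end{proof}

\section{The phylogenetic setting: the threshold for MLE}\label{three}

Now $A$ is the set of trees on $X$, and $U$ is the set of characters. For a tree $S$ and $Y\subseteq X$, let $S[Y]$ be the smallest subtree of $S$ containing $Y$. A partition $\sigma$ of $X$ is {\em convex} on $S$ if the subtrees $S[B]$, $B\in\sigma$, are vertex-disjoint. Equivalently, $\sigma$ is obtained by cutting some set of edges. Let $q_\sigma$ be the distribution that gives the blocks of $\sigma$ independent uniform states, and let
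$$Q_S=\{q_\sigma:\sigma\mbox{ is convex on }S\}.$$
Every element of $Q_S$ is a class $p_{S,t}$ with all $t_e\in\{0,1\}$, and every class lies in $\conv Q_S$. Hence the mixtures on $S$ are exactly the elements of $\conv Q_S$ (compare \cite{cs}). We may take $N=4^n$, so that $\log N\le2n$.

The {\em parsimony score} $\ell(\chi,S)$ is the least number of edges whose ends have different states, over all extensions of $\chi$ to the vertices of $S$. If $\sigma$ is convex on $S$, then
\begin{equation}\label{forest}
0\le\ell(\chi,S)-\sum_{B\in\sigma}\ell(\chi|_B,S[B])\le|\sigma|-1.
\end{equation}
The lower bound holds because the subtrees are disjoint. For the upper bound, grow the subtrees to a spanning forest with $|\sigma|$ components, copying states outwards. Only $|\sigma|-1$ edges are left over.

In particular, if $\chi$ is constant on the blocks of $\sigma$, then $|\sigma|\ge1+\ell(\chi,S)$. Equality is attained by cutting the edges on which an optimal extension changes. This gives the formula of Tuffley and Steel \cite{ts}:
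\begin{equation}\label{envelope}
M_S(\chi)=r^{-1-\ell(\chi,S)}.
\end{equation}

Fix $0<f\le g<1$. The sites $\chi_1,\dots,\chi_k$ are i.i.d.\ from a single class $p=p_{T,t}$, and from now on we assume:
\begin{itemize}
\item[(P)] $f\le t_e\le g$ for every edge $e$ of $T$.
\end{itemize}
Define
$$H=-\EE_p[\log p],\quad\lambda(S)=\EE_p[\ell(\chi,S)],\quad\lambda^*=\min_S\lambda(S),\quad\Delta=\lambda(T)-\lambda^*.$$
By (\ref{envelope}), $I_S=H-(1+\lambda(S))\log r$, and so
\begin{equation}\label{Kdef}
K:=e^Hr^{-1-\lambda^*}=\max_Se^{I_S}=e^{I_T}r^\Delta.
\end{equation}
We have $I_T\ge0$ because $M_T\ge p$. By Jensen's inequality, $e^{I_S}\le\sum_\chi M_S(\chi)\le|Q_S|$. Therefore
\begin{equation}\label{Ksize}
r^\Delta\le K\le4^n.
\end{equation}
If $\Delta>0$, then maximum parsimony is inconsistent at $(T,t)$. For a fixed $\gamma>0$ we consider the stronger condition:
\begin{itemize}
\item[(F)] $\Delta\ge\gamma n$.
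\end{itemize}

We shall see that the distance from $p$ to the mixtures on any wrong tree is at least an inverse polynomial in $n$. So the only exponential factor in the bound of \cite{inv3} is $|U|=r^n$. This suggests two questions.
\begin{itemize}
\item[Q1] Can this factor be replaced by a polynomial in $n$, as it can for a single class?
\item[Q2] If not, what determines the number of sites that MLE needs?
\end{itemize}
Theorem~\ref{main} answers the first in the negative, and answers the second under (F).

All asymptotic statements refer to $n\to\infty$ with $r,f,g,\gamma,\epsilon$ fixed. They are uniform in $T$, $t$, $S$ and $k$.

\subsection{Three lemmas}

Put $\beta=\min\{1,-\log_2(1-f)\}$, so that $1-f\le2^{-\beta}$. Call a quantity {\em negligible} if it is $O(\exp(-cn^\beta))$ for some constant $c>0$. Let $\dist$ denote the number of edges between two vertices of $T$. Since $T$ is binary, $\sum_{x\in X}2^{-\dist(v,x)}=3/2$ for every vertex $v$. By the concavity of $x^\beta$, every nonempty $Y\subseteq X$ satisfies
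\begin{equation}\label{kraft}
\sum_{x\in Y}(1-f)^{\dist(v,x)}\le2|Y|^{1-\beta}.
\end{equation}

A function of a character is {\em $\Lambda$-Lipschitz} if changing the state of one leaf changes its value by at most $\Lambda$. The first lemma is a standard martingale argument for Markov processes on trees; see, for example, \cite{kont}.

\begin{lemma}\label{conc}
If $\Phi$ is $\Lambda$-Lipschitz, then for $x\ge0$,
$$p\bigl(|\Phi-\EE_p\Phi|\ge x\bigr)\le2\exp(-fx^2n^{\beta-2}/\Lambda^2).$$
\end{lemma}

\begin{proof}
Root $T$ at an interior vertex, and reveal the states of the vertices one at a time, parents before children. Given the past, the state of $v$ affects only the descendants of $v$. Couple the processes started from two different states at $v$ by using the same cuts and the same fresh states. A leaf $y$ below $v$ differs in the two processes only if no edge between $v$ and $y$ is cut. So the increment at $v$ of the Doob martingale of $\Phi$ lies in an interval of length $\Lambda c_v$, where
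$$c_v=\sum_y(1-f)^{\dist(v,y)},$$
and the sum is over the leaves $y$ equal to or below $v$. Now $\sum_vc_v\le n/f$, and $c_v\le2n^{1-\beta}$ by (\ref{kraft}). Thus $\sum_vc_v^2\le2n^{2-\beta}/f$, and (\ref{azuma}) gives the result.
\end{proof}

Given the states of the interior vertices of $T$, the leaves are independent, and each takes any prescribed state with probability at least $f/r$. Hence $\log p$ is $\log(r/f)$-Lipschitz. The score $\ell(\cdot,S)$ is $1$-Lipschitz. So $Z_S$ is $\log(r^2/f)$-Lipschitz, and its values lie in an interval of length $O(n)$. By Lemma~\ref{conc}, $\operatorname{Var}_pZ_S=O(n^{2-\beta})$, and for each fixed $\epsilon>0$,
\begin{equation}\label{tails}
p\bigl(|Z_S-I_S|\ge\epsilon n\bigr)\quad\mbox{and}\quad\EE_p[(Z_S-I_S-\epsilon n)_+]\quad\mbox{are negligible.}
\end{equation}

\begin{lemma}\label{cut}
Let $D\ge1$ be an integer. A tree with $v$ vertices and maximum degree at most three can be divided into components with at most $2D$ vertices each by deleting at most $v/D$ edges.
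\end{lemma}

\begin{proof}
Root the tree at a leaf. As long as the component of the root has more than $2D$ vertices, choose a lowest vertex in it with at least $D$ descendants, counting the vertex itself. This vertex has at most $2D-1$ descendants, so it is not the root. Delete the edge above it. Each step splits off at least $D$ vertices.
\end{proof}

For distinct leaves $x,y,z,w$, a tree {\em displays} the quartet $xy|zw$ if its paths from $x$ to $y$ and from $z$ to $w$ are vertex-disjoint. Define two functions of a state by $\psi(i)=\II[i=1]-\II[i=2]$ and $\psi'(i)=\II[i=3]-\II[i=4]$. Lake's statistic \cite{lake} is
$$\phi_{xy|zw}(\chi)=\psi(\chi(x))\,\psi(\chi(y))\,\psi'(\chi(z))\,\psi'(\chi(w)).$$
Both $\psi$ and $\psi'$ have mean zero on a uniform state, and $\psi\psi'=0$. Hence, for any partition $\sigma$ of $X$,
\begin{equation}\label{lake}
\EE_{q_\sigma}\phi_{xy|zw}=\begin{cases}4/r^2,&\mbox{if $\sigma$ restricts to $\{\{x,y\},\{z,w\}\}$;}\\0,&\mbox{otherwise.}\end{cases}
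\end{equation}
So $\phi_{xy|zw}$ has mean zero under every mixture on a tree that does not display $xy|zw$. If $T$ does display it, consider the event that the two paths are uncut and a given edge between them is cut. This shows that
\begin{equation}\label{signal}
\EE_p\phi_{xy|zw}\ge4r^{-2}f(1-g)^{\dist(x,y)+\dist(z,w)}.
\end{equation}

Put $d_n=4r^{-2}f(1-g)^{4+4\log_2n}$, an inverse polynomial in $n$. The next lemma is a version of the short quartet principle of \cite{essw}.

\begin{lemma}\label{short}
For each $S\ne T$ there is a quartet $xy|zw$, displayed by $T$ but not by $S$, such that $\dist(x,y)$ and $\dist(z,w)$ are at most $2+2\log_2n$. Consequently $d(p,q)\ge d_n$ for all $q\in\conv Q_S$.
\end{lemma}

\begin{proof}
Some edge of $T$ splits $X$ into sets $Y$ and $Y'$ that no edge of $S$ separates. Then $S[Y]$ and $S[Y']$ meet. Deleting this edge from $T$ leaves two rooted binary trees. In them, every vertex has a descendant leaf within distance $\log_2n$. For each interior vertex, choose such a leaf for each of its two children, and link these two leaves. Linked leaves are at distance at most $2+2\log_2n$.

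By induction from the leaves, the links form a connected graph on $Y$ and a connected graph on $Y'$. So the paths of $S$ between linked leaves cover $S[Y]$ and $S[Y']$. Hence some link $xy$ in $Y$ and some link $zw$ in $Y'$ have paths that meet in $S$. This is the required quartet. The last claim follows from (\ref{lake}) and (\ref{signal}), since $|\phi_{xy|zw}|\le1$.
\end{proof}

\subsection{Separating $p$ from all mixtures on a distant tree}

To locate the threshold within a constant factor we need a much stronger separation for trees whose expected score is far from that of $T$. Roch and Sly \cite{rs} constructed tests of this strength between two single classes. Here one test must work against every mixture on $S$. A sum of Lake's statistics is not enough, because it need not be concentrated under $q_\sigma$ when $\sigma$ has large blocks. We therefore add a second statistic that detects large blocks. Step 1 uses a connection between disjoint conflicting quartets and agreement forests similar to the one in \cite{deen}.

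\begin{proposition}\label{far}
For each $\gamma'>0$ there is a $\delta=\delta(r,f,g,\gamma')\in(0,1)$ with the following property. If {\rm(P)} holds and $|\lambda(S)-\lambda(T)|\ge\gamma'n$, then there is a set $F$ of characters such that $1-p(F)$ is negligible and $q(F)\le e^{-\delta n}$ for all $q\in Q_S$.
\end{proposition}

\begin{proof}
{\em Step 1: many conflicting quartets.} Apply Lemma~\ref{cut} to $T$ with $D_1=\lceil4/\gamma'\rceil$. Call the nonempty sets of taxa in the components {\em cells}. There are at most $2n/D_1+1$ cells. Each has at most $2D_1$ taxa and has diameter less than $2D_1$ in $T$.

A {\em conflict} is a quartet $xy|zw$, displayed by $T$ but not by $S$, such that $x,y$ lie in one cell and $z,w$ lie in one cell. The two cells may be equal. Let $\mathcal C$ be a maximal family of conflicts, no two of which use a common cell.

By maximality, $S$ and $T$ display the same quartets on each unused cell, so they induce the same tree on it. Moreover, two unused cells span disjoint subtrees of $S$. Otherwise a path of $S$ between two taxa of the first would meet a path between two taxa of the second, and this would be a further conflict.

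Break the used cells into singletons. The resulting partition has at most $2n/D_1+1+4D_1|\mathcal C|$ blocks and is convex on both trees. For this partition the sum in (\ref{forest}) is the same for $S$ and for $T$. Hence
$$\gamma'n\le|\lambda(S)-\lambda(T)|\le2n/D_1+4D_1|\mathcal C|,$$
and so $|\mathcal C|\ge\gamma'n/(8D_1)$.

Let $\Phi$ be the sum of $\phi_{xy|zw}$ over $\mathcal C$. Each taxon occurs in at most one term, so $\Phi$ is $2$-Lipschitz. By (\ref{signal}), there is a constant $\kappa\in(0,1]$, depending only on $r,f,g,\gamma'$, such that
$$\EE_p\Phi\ge3\kappa n.$$

{\em Step 2: a statistic that detects large blocks.} Choose an integer $D_2$ with $D_2^\beta\ge64/\kappa^2$, and apply Lemma~\ref{cut} to $S$ with $D_2$. At most $2n/D_2$ edges are deleted. Let $Y_i$ be the set of taxa in the $i$th component. Put $\Psi=\sum_i\Psi_i$, where
$$\Psi_i(\chi)=\sum_{(x,y)\in Y_i\times Y_i}\frac{r\,\II[\chi(x)=\chi(y)]-1}{r-1}.$$
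The function $\Psi$ is $8D_2$-Lipschitz. Under $q_\sigma$, the term for $(x,y)$ has mean $1$ if $x$ and $y$ share a block, and mean $0$ otherwise. Thus
\begin{equation}\label{psimean}
\EE_{q_\sigma}\Psi=\sum_i\sum_{B\in\sigma}|B\cap Y_i|^2.
\end{equation}
Under $p$ the same term has mean at most $(1-f)^{\dist(x,y)}$. By (\ref{kraft}),
$$\EE_p\Psi\le4nD_2^{1-\beta}\le\kappa^2D_2n/16.$$
Define
$$F=\{\chi:\ \Phi(\chi)\ge2\kappa n\ \mbox{ and }\ \Psi(\chi)\le\kappa^2D_2n/8\}.$$
By Lemma~\ref{conc}, $1-p(F)$ is negligible.

{\em Step 3: the bound on $q_\sigma(F)$.} Let $\sigma$ be convex on $S$. Call a block {\em spread} if it meets at least two of the sets $Y_i$. Let $n'$ be the number of taxa in spread blocks.

Suppose first that $n'\le\kappa n$. Let $\Phi'$ be the sum of those terms of $\Phi$ that involve no taxon from a spread block. Then $\Phi\le\Phi'+\kappa n$, and $\EE_{q_\sigma}\Phi'=0$ by (\ref{lake}). The function $\Phi'$ depends only on the independent states of the blocks that are not spread. Each such block $B$ has $|B|\le2D_2$, and its state affects $\Phi'$ by at most $2|B|$. The sum of $(2|B|)^2$ over these blocks is at most $8D_2n$. By (\ref{azuma}),
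$$q_\sigma(F)\le q_\sigma(\Phi'\ge\kappa n)\le\exp(-\kappa^2n/(4D_2)).$$

Suppose now that $n'>\kappa n$. If a spread block $B$ meets $Y_i$, then $S[B]$ contains a deleted edge with an end in the $i$th component. A deleted edge has two ends, and by convexity it lies in at most one subtree $S[B]$. So there are at most $4n/D_2$ such pairs $(i,B)$. The numbers $|B\cap Y_i|$ for these pairs add up to $n'$. By (\ref{psimean}) and the Cauchy--Schwarz inequality,
$$\EE_{q_\sigma}\Psi\ge\kappa^2D_2n/4.$$
We claim that the $\Psi_i$ are independent under $q_\sigma$. Recall that $q_\sigma$ is a symmetric model on $S$. Generate it one component at a time, moving away from a root. The earlier components influence the next one only through the state of its first vertex. Since $\Psi_i$ is invariant under permutations of the states, its conditional distribution does not depend on that state. This proves the claim.

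Finally, $|\Psi_i|\le|Y_i|^2$ and $\sum_i(2|Y_i|^2)^2\le32D_2^3n$. By (\ref{azuma}),
$$q_\sigma(F)\le\exp\Bigl(-\frac{2(\kappa^2D_2n/8)^2}{32D_2^3n}\Bigr)=\exp\Bigl(-\frac{\kappa^4n}{1024D_2}\Bigr).$$
So $\delta=\kappa^4/(1024D_2)$ works in both cases.
\end{proof}

\subsection{The threshold}

\begin{theorem}\label{main}
Fix $r\ge4$, $0<f\le g<1$ and $\gamma>0$. There is a constant $C=C(r,f,g,\gamma)$ such that the following holds for each fixed $\epsilon\in(0,1)$. Let $(T,t)$ satisfy {\rm(P)} and {\rm(F)}, so that $K=e^Hr^{-1-\lambda^*}\ge r^{\gamma n}$. Apply MLE over all mixtures to $k$ independent sites from $p_{T,t}$.
\begin{itemize}
\item[(i)] If $1\le k\le(1-\epsilon)K$, then with probability $1-o(1)$ the tree $T$ is not a maximum likelihood tree.
\item[(ii)] If $k\ge CK$, then with probability $1-o(1)$ the tree $T$ is the unique maximum likelihood tree.
\end{itemize}
\end{theorem}

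\begin{proof}
Since $\log r>1$, condition (F) and (\ref{Kdef}) give $I_T\le\log K-\gamma n$.

{\em Part (i).} Choose a tree $S$ with $\lambda(S)=\lambda^*$, so that $I_S=\log K$. By Lemma~\ref{basic}(i), it suffices to show that with probability $1-o(1)$,
\begin{equation}\label{beat}
\bar Z_S-\log k>G_T.
\end{equation}

Suppose that $k\le e^{\gamma n/2}$. The variable $\bar Z_S-\bar Z_T$ has mean at least $\gamma n$ and variance $O(n^{2-\beta})$. By Chebyshev's inequality, it exceeds $\gamma n/2\ge\log k$ with probability $1-o(1)$. As $G_T\le\bar Z_T$, this proves (\ref{beat}).

Suppose that $k>e^{\gamma n/2}$. By Chebyshev's inequality and Lemma~\ref{basic}(iii), with probability $1-o(1)$ we have
\begin{equation}\label{means}
\bar Z_S\ge\log K-1/n\qquad\mbox{and}\qquad G_T\le\EE G_T+1/n.
\end{equation}
Apply Theorem~\ref{upper} to $T$ with
$$W=e^{I_T+\gamma n/4},\qquad h=\max\{p,M_T/W\},\qquad\mu=1,\qquad s=1/n.$$
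The term $\EE_p\log(h/p)=\EE_p[(Z_T-\log W)_+]$ is negligible by (\ref{tails}). Since $W/K\le e^{-3\gamma n/4}$,
\begin{align*}
\EE G_T&\le\log\Bigl(1+\frac1n+\frac{2n^2W}k\Bigr)+o(1)\\
&=\log\frac Kk+\log\Bigl(\Bigl(1+\frac1n\Bigr)\frac kK+\frac{2n^2W}K\Bigr)+o(1)\\
&\le\log\frac Kk+\log(1-\epsilon)+o(1).
\end{align*}
Together with (\ref{means}), this proves (\ref{beat}).

{\em Part (ii).} Take $\delta$ from Proposition~\ref{far} with $\gamma'=\gamma/(2\log r)$, and put $C=32/\delta$. We claim that for large $n$,
\begin{equation}\label{negative}
\EE G_S\le-d_n^2/64\qquad\mbox{for every }S\ne T.
\end{equation}

First let $I_S\le\log K-\gamma n/2$, and put $W=Ke^{-\gamma n/4}$. Then $\EE_p[(Z_S-\log W)_+]$ is negligible by (\ref{tails}), and $k/W\ge e^{\gamma n/4}$. Since $d_n$ is an inverse polynomial, Lemma~\ref{short} and Corollary~\ref{near} give (\ref{negative}).

Now let $I_S>\log K-\gamma n/2$. Then $I_S>I_T+\gamma n/2>0$, and so $\lambda(T)-\lambda(S)\ge\gamma'n$. Take $F$ from Proposition~\ref{far}, and put
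$$E=F\cap\{Z_S\ge I_S-\delta n/2\}.$$
By (\ref{tails}), $1-p(E)$ is negligible. Define
$$h=M_S\ \mbox{ on }E,\qquad h=e^{I_S+\delta n/2}M_S\ \mbox{ off }E.$$
Then $M_S\le h$. Also $\EE_p\log(h/p)=I_S+o(1)$, because $I_S=O(n)$ by (\ref{Ksize}). On $E$ we have $p/h\le e^{-I_S+\delta n/2}$. Off $E$ we have $q/h\le e^{-I_S-\delta n/2}$ for all $q\in Q_S$. Hence
$$\EE_p[q/h]\le e^{-I_S+\delta n/2}q(F)+e^{-I_S-\delta n/2}\le2e^{-I_S-\delta n/2}.$$
Apply Theorem~\ref{upper} with this last value as $\mu$, with $W=1$, and with $s=\delta n/4$. Using $(e^s-1)/s\le e^s$ and $e^{I_S}\le K$, we find
\begin{align*}
\EE G_S&\le I_S+\log\Bigl(2e^{-I_S-\delta n/4}+\frac8{\delta k}\Bigr)+o(1)\\
&\le\log\Bigl(2e^{-\delta n/4}+\frac{8K}{\delta k}\Bigr)+o(1)\le-\log4+o(1).
\end{align*}
This completes the proof of (\ref{negative}).

By (\ref{negative}) and Lemma~\ref{basic}(iii), the probability that $G_S\ge0$ for some $S\ne T$ is at most
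\begin{equation}\label{union}
2(2n)^n\exp\Bigl(-\frac{2k(d_n^2/64)^2}{(O(n)+\log k)^2}\Bigr).
\end{equation}
This is $o(1)$, since $k\ge e^{\gamma n}$. As $G_T\ge0$, part (ii) follows.
\end{proof}

{\bf Remarks}
\begin{itemize}
\item The number $K$ is a break-even point. The true distribution has expected log-likelihood $-H$ per site. A tree $S$ with $\lambda(S)=\lambda^*$ can give each site its own class, of weight $1/k$, and so obtain at least $-\log k-(1+\lambda^*)\log r$. These two values agree at $k=K$. Part (ii) shows that no other use of the classes, on any wrong tree, delays the recovery of $T$ by more than a constant factor.

\item Under (P) alone, MLE is correct with probability $1-o(1)$ when $k\ge Ke^{\epsilon n}$. To see this, apply Corollary~\ref{near} with $W=Ke^{\epsilon n/2}$ to every $S\ne T$, and then use (\ref{union}).

\item The failure does not depend on allowing zero or infinite branch lengths. Suppose that the fitted classes must have all $t_e\in[\xi,1-\xi]$, where $0<\xi\le1/2$ and $(1-\xi)^2\ge e^{-\gamma/8}$. For each convex $\sigma$, some permitted class is at least $(1-\xi)^{2n}q_\sigma$ pointwise. So the left side of (\ref{beat}) drops by at most $\gamma n/8$, and the right side does not increase. The proof of (i) then goes through with $(1-\xi)^{2n}K$ in place of $K$.
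\end{itemize}

\section{The role of parsimony and of the number of classes}\label{four}

We begin with a local configuration that is frequent in every tree. A {\em cherry} is a pair of leaves with a common neighbor. A {\em frame} is the subtree spanned by four leaves $x,z,w,y$ such that the path from $x$ to $y$ has at most $57$ edges and one of the following holds:
\begin{itemize}
\item[(a)] $\{x,z\}$ and $\{w,y\}$ are cherries;
\item[(b)] the neighbors of $x,z,w,y$, in this order, form a path on four vertices.
\end{itemize}
In both cases $z$ and $w$ are adjacent to vertices of the path from $x$ to $y$, and the tree displays $xz|wy$. We have not tried to optimize any constants in this section.

\begin{lemma}\label{frames}
For $n\ge60$, every tree on $X$ contains at least $n/120$ vertex-disjoint frames.
\end{lemma}

\begin{proof}
Let $R$ be the tree formed by the $n-2$ interior vertices. All degrees below are degrees in $R$. A vertex of degree $i$ is adjacent to $3-i$ taxa. Apply Lemma~\ref{cut} to $R$ with $D=28$. A component yields a frame if it contains two vertices of degree one, or a path of four vertices of degree two. Frames from different components are vertex-disjoint.

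Consider a component with neither property, and let it be incident with $j$ deleted edges. Attach these edges to it as pendant edges. The resulting tree has at most $j+1$ leaves. So it has at most $j-1$ vertices of degree three and at most $2j-1$ maximal unbranched paths. Each of these paths has at most three vertices of degree two. The component therefore has at most $1+(j-1)+3(2j-1)<7j$ vertices.

The sum of $j$ over all components is at most $n/14$, so components of this kind contain at most $n/2$ vertices in all. The other components number at least $(n/2-2)/56\ge n/120$.
\end{proof}

\subsection{Construction to show that condition (F) is typical}

The construction repeats the long branch attraction of Felsenstein \cite{fels} in linearly many frames. It works for every $g$, however small, so the failure of MLE does not require saturated edges.

\begin{theorem}\label{typical}
Let $\eta=(g/(2r))^{56}/228$ and $0<f\le\eta$. Let $\nu$ be a distribution on $[f,g]$ that gives positive mass to both $[f,\eta]$ and $[g/2,g]$. There are constants $\gamma,c>0$, depending only on $r,g,\nu$, such that the following holds for every tree $T$ with $n\ge60$ leaves. If the $t_e$ are i.i.d.\ with distribution $\nu$, then $(T,t)$ satisfies {\rm(F)} with probability at least $1-e^{-cn}$.
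\end{theorem}

\begin{proof}
Take the frames of Lemma~\ref{frames} in $T$. In each frame, call the edges between $x$ and $y$ {\em path edges}. Call the other edges of $T$ that meet this path {\em side edges}; there are at most $56$ of them. A frame is {\em active} if $t_e\le\eta$ on its path edges and $t_e\ge g/2$ on its side edges.

Each frame is active with probability at least $\nu([f,\eta])^{57}\nu([g/2,g])^{56}$, and each $t_e$ affects at most two frames. By (\ref{azuma}), there are constants $c,c'>0$ such that at least $c'n$ frames are active with probability at least $1-e^{-cn}$. Fix $t$ with this property.

For $Y\subseteq X$ write $\ell_Y=\ell(\chi|_Y,T[Y])$. This is the least number of changes on $T$ when only the states in $Y$ are prescribed. We claim that if $Y$ contains the four leaves $x,z,w,y$ of an active frame, then
\begin{equation}\label{drop}
\EE_p[\ell_Y-\ell_{Y\setminus\{y\}}]\ge114\eta.
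\end{equation}
The difference is never negative, so we need only bound the probability that it is positive.

Let $T_1,T_2,\dots$ be the rooted subtrees beyond the side edges. Two of them are the single leaves $z$ and $w$. Let $m_i$ be the least number of changes inside $T_i$, given the states in $Y$. Let $F_i$ be the nonempty set of states that the root of $T_i$ takes in optimal assignments.

With probability at least $(1-\eta)^{57}(g/2)^{56}\ge\frac12(g/2)^{56}$, every side edge is cut and no path edge is cut. Condition on this event and on the common state $a$ of $x$ and $y$, and fix a state $a'\ne a$. The sets $F_i$ are now independent, and their distributions are invariant under permutations of the states. So they all contain $a'$ with probability at least $r^{-56}$.

When this happens, giving the state $a'$ to every vertex of the path except $x$ shows that $\ell_{Y\setminus\{y\}}\le1+\sum_im_i$. On the other hand, $\chi(z)=\chi(w)=a'$. So if the state of $y$ is prescribed, each of the disjoint paths from $x$ to $z$ and from $w$ to $y$ must carry a change. These paths use no edge of any $T_i$, and hence $\ell_Y\ge2+\sum_im_i$. Since $\frac12(g/(2r))^{56}=114\eta$, this proves (\ref{drop}).

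Form a tree $S$ from $T$ as follows. For each active frame, remove the leaf $y$ and reattach it so that it forms a cherry with $x$. Removing these leaves one at a time lowers the expected score by at least $114\eta$ each, by (\ref{drop}). Reattaching $y$ raises the score by at most $\II[\chi(x)\ne\chi(y)]$, which has mean at most $57\eta$. Therefore $\Delta\ge\lambda(T)-\lambda(S)\ge57\eta c'n$.
\end{proof}

\subsection{MLE follows parsimony for exponentially many sites}

We now drop condition (F). The next theorem shows that the equivalence of Tuffley and Steel survives in the mixture model, up to a small error, over an exponentially long range of $k$. Let
$$L(S)=\max_{q\in\conv Q_S}\sum_{j=1}^k\log q(\chi_j),\qquad\Pi(S)=\sum_{j=1}^k\ell(\chi_j,S)$$
be the maximized log-likelihood and the total parsimony score of $S$.

\begin{theorem}\label{mp}
Assume {\rm(P)}. There are constants $c,C'>0$, depending only on $r$ and $f$, such that the following holds for $1\le k\le e^{cn}$.
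\begin{itemize}
\item[(i)] With probability $1-o(1)$, every tree $S$ satisfies
$$0\le L(S)+k\log(rk)+\Pi(S)\log r\le C'(1+\log k)\log n.$$
In that case every maximum likelihood tree minimizes $\Pi$ to within $C'(1+\log k)\log n$.
\item[(ii)] If also $\Delta>0$ and $k\ge n^3/\Delta^2$, then with probability $1-o(1)$ the tree $T$ is not a maximum likelihood tree.
\end{itemize}
\end{theorem}

\begin{proof}
{\em Part (i).} The lower bound is Lemma~\ref{basic}(i) together with (\ref{envelope}). For the upper bound we show that one convex partition can rarely fit two sites well.

Fix $S$, and take the frames of Lemma~\ref{frames} in $S$. Let $\chi,\chi'$ be independent sites from $p$. Let $\chi\times\chi'$ be the character with $r^2$ states that records both. Call a frame {\em marked} if $\chi$ is constant on its four leaves and $\chi'$ takes four different values on them. We claim that
\begin{equation}\label{pair}
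\ell(\chi\times\chi',S)-\ell(\chi,S)\ge\mbox{the number of marked frames}.
\end{equation}
Take an optimal extension of $\chi\times\chi'$ and keep only its first coordinate. This is an extension of $\chi$ with no new changes. We modify it in each marked frame, where $a$ denotes the common value of $\chi$.
\begin{itemize}
\item In a frame of type (b), the original extension had at least three changes. Give the state $a$ to the four interior vertices. The frame now has no changes, and only two other edges are affected.
\item In a frame of type (a), let $v$ be the neighbor of $x$ and $z$. The original extension had a change on at least one of the edges $vx$ and $vz$. If the first coordinate at $v$ is $a$, this change has disappeared and we do nothing. Otherwise both edges had changes. Giving $v$ the state $a$ removes both, and affects only one other edge.
\end{itemize}
The frames are vertex-disjoint, and each saves at least one change. This proves (\ref{pair}).

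Put $\rho=(f/r)^8$. Given the states of the interior vertices of $T$ at both sites, the frames are marked independently, each with probability at least $\rho$. By Chernoff's bound, fewer than $c_1n$ frames are marked with probability at most $e^{-c_2n}$, where $c_1=\rho/240$ and $c_2=\rho/960$. Take $c=c_2/4$.

Call a pair $\{i,j\}$ of distinct indices {\em close on $S$} if
$$\ell(\chi_i\times\chi_j,S)<\max\{\ell(\chi_i,S),\ell(\chi_j,S)\}+c_1n.$$
By (\ref{pair}), a given pair is close with probability at most $2e^{-c_2n}$. These events are independent for disjoint pairs. Let $s=\lceil(4/c_2)\log(2n)\rceil$. The probability that some tree has $s$ disjoint close pairs is at most
$$(2n)^n(k^2e^{-c_2n})^s\le(2n)^ne^{-sc_2n/2}\le(2n)^{-n}.$$
Assume that no tree does. Fix $S$, and discard the indices in a maximal family of disjoint close pairs. The remaining set $J$ has $k-|J|<2s$ and contains no close pair.

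For every $\sigma$ convex on $S$ we now have
$$\sum_{j\in J}\frac{q_\sigma(\chi_j)}{M_S(\chi_j)}\le1.$$
This is clear if at most one term is nonzero. If the terms for $i$ and $j$ are both nonzero, then $\chi_i\times\chi_j$ is constant on the blocks of $\sigma$. So $|\sigma|\ge1+\ell(\chi_i\times\chi_j,S)$, and both terms are at most $r^{-c_1n}\le1/k$. In that case every term is at most $1/k$.

Use Lemma~\ref{basic}(ii) with $h=M_S$ for the indices in $J$, and $q\le M_S$ for the others. With the convention $0\log0=0$, this gives
$$L(S)\le\sum_{j=1}^k\log M_S(\chi_j)-|J|\log|J|.$$
Finally, $k\log k-|J|\log|J|\le2s(1+\log k)$. Together with (\ref{envelope}), this proves (i).

{\em Part (ii).} Choose $S$ with $\lambda(S)=\lambda^*$. Then $\Pi(T)-\Pi(S)$ has mean $k\Delta$ and variance at most $kn^2$. By Chebyshev's inequality it is at least $k\Delta/2$ with probability at least $1-4/n$. As $\Delta\le n$, we have $k\Delta/2\ge n^2/2$. For large $n$ this exceeds the error in (i), which is $O(n\log n)$.
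\end{proof}

\subsection{Comparison with linear invariants and with fewer classes}

The exponential sequence length is a property of MLE, and is not forced by the mixture model. The following rule uses linear invariants, as Steel \cite{sin} did for the `no common mechanism' model. Accept a quartet $xy|zw$ if the sample mean of $\phi_{xy|zw}$ is at least $k^{-1/3}$. Return a tree that displays all accepted quartets, if there is one. The rule needs no knowledge of $f$, $g$ or the number of classes.

\begin{proposition}\label{invariants}
Let the sites come from any mixture on $T$ in which the classes satisfying {\rm(P)} have total weight $\omega>0$. If $k\ge(2/(\omega d_n))^3$, then this rule returns $T$ with probability at least $1-2n^4\exp(-k^{1/3}/2)$.
\end{proposition}

\begin{proof}
By (\ref{azuma}) and a union bound, with the stated probability every sample mean differs from its expectation by less than $k^{-1/3}$. By (\ref{lake}), every accepted quartet is then displayed by $T$. For $S\ne T$, the statistic of the quartet in Lemma~\ref{short} has expectation at least $\omega d_n\ge2k^{-1/3}$, because no class contributes a negative amount. So this quartet is accepted, and $S$ is excluded.
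\end{proof}

Thus, on the data of Theorem~\ref{main}, polynomially many sites suffice for a method that is consistent under the same mixture model. Our last result describes the cost to MLE of allowing a given number of classes. The upper bound is a standard bracketing argument, as in \cite{ws}.

\begin{corollary}\label{classes}
Assume {\rm(P)} and {\rm(F)}, and restrict MLE to mixtures with at most $m$ classes, where $m\ge1$ may depend on $n$. There is a constant $C''=C''(r,f,g,\gamma)$ such that, with probability $1-o(1)$, this estimator returns a wrong tree if $k\le\min\{m,K/2\}$, and returns $T$ if $k\ge n^{C''}\min\{m,K\}$.
\end{corollary}

\begin{proof}
The restriction cannot increase any $G_S$, and it preserves $G_T\ge0$. For $k\le m$ it also preserves the lower bound in Lemma~\ref{basic}(i). So the first claim follows from (\ref{beat}). If $m\ge K$, the second follows from the proof of Theorem~\ref{main}(ii).

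Suppose that $m<K$, so that $m<4^n$. Write $d=d_n$ and $D=\lceil512(m+4n)/d^4\rceil$. Let $q$ be a mixture of $m$ classes on a tree $S\ne T$, where zero weights are allowed. Then $q$ is a polynomial with nonnegative coefficients in the weights of the classes and in their numbers $t_e$ and $1-t_e$. Round each of these at most $4mn$ numbers up to a multiple of $1/D$. We obtain a measure $\bar q\ge q$ of total mass at most
$$(1+m/D)(1+2/D)^{2n}\le1+d^4/256.$$
By Lemma~\ref{short} and the Cauchy--Schwarz inequality, $\sum_\chi\sqrt{pq}\le\sqrt{1-d^2/4}\le1-d^2/8$. Hence
$$\sum_\chi\sqrt{p\bar q}\le\sum_\chi\sqrt{pq}+\sum_\chi\sqrt{p(\bar q-q)}\le1-\frac{d^2}{16}.$$
By Markov's inequality, applied to its square root, the product $\prod_j\bar q(\chi_j)/p(\chi_j)$ is at least $1$ with probability at most $e^{-kd^2/16}$. There are at most $(2n)^n(D+1)^{4mn}=e^{O(mn^2)}$ possible measures $\bar q$. So if $k\ge mn^3/d^2$, then with probability $1-o(1)$ every mixture of $m$ classes on a wrong tree has a smaller likelihood than $p$.
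\end{proof}

{\bf Remarks}
\begin{itemize}
\item The exponential lower bounds concern unpenalized likelihood with very many classes. By Corollary~\ref{classes}, they do not carry over to analyses that fit only a few classes.
\item Theorem~\ref{main} leaves open the window from $(1-\epsilon)K$ to $CK$. We also do not know the order of the threshold when $\Delta$ is positive but $o(n)$. If $\Delta$ is at least an inverse polynomial, Theorem~\ref{mp} and the second remark after Theorem~\ref{main} place it between $e^{cn}$ and $Ke^{\epsilon n}$.
\end{itemize}

\end{document}
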